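# Sample-wise information-theoretic bounds fail even for the sample mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harutyunyan, Ver Steeg and Galstyan built a learning algorithm that is independent of each training example and yet has a large expected squared generalization gap. They suggested that sample-wise bounds might still exist for specific algorithms. We show that such bounds do not exist even for the mean of $n$ real numbers. For a suitable density and binary loss, the mean carries essentially the least possible information about each example, $\frac12\log\frac n{n-1}$, while its population risk is close to $1/2$ and its empirical risk is almost always $0$ or $1$. The counterexample extends to every smooth, permutation-invariant, nondegenerate algorithm, including ridge regression and regularized logistic regression. For the same algorithms, the square root in the known pairwise bound cannot be removed.

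**Index Terms:** learning theory, generalization bounds, mutual information, sums of independent random variables

## I. Introduction

The mutual information between a training set and a learned hypothesis bounds the expected generalization gap [2]. Bu et al. [3] showed that the information about one example at a time is enough. Their first application was the mean of $n$ Gaussian vectors in $\mathbb R^p$. It has infinite information about the training set, but only $\frac p2\log\frac n{n-1}$ nats about each example.

Harutyunyan et al. [1] proved that such *sample-wise* bounds do not extend to the squared gap or to tail probabilities. Their algorithm hides the training set as one block of a random partition of the input space. Frey et al. [4] later proved a related impossibility result for blocks of examples, again with an algorithm built for the purpose. The limitations known for standard convex learning methods [5], [6] go in the other direction: there the gap is small and the information is large.

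This leaves open a possibility raised at the end of [1]. An algorithm that does not conceal its data on purpose might admit sample-wise bounds after all. The sample mean is the natural first candidate. It is linear, deterministic and stable, and it minimizes a strongly convex objective. We show that it admits no such bound, because the data distribution can do the concealing. To our knowledge, this is the first counterexample of this kind for a standard algorithm.

### A. Learning setting

The training set $S=(Z_1,\dots,Z_n)$ consists of $n\ge2$ i.i.d. examples from $P_Z$, and the algorithm outputs $W$. For a loss $\ell$ with values in $[0,1]$, write
$$R(w)=\mathbb E\,\ell(w,Z_1),\qquad r_S(w)=\frac1n\sum_{i=1}^n\ell(w,Z_i),\qquad G^{(2)}=\mathbb E\big(R(W)-r_S(W)\big)^2 .$$
Logarithms are natural, and $h$ denotes differential entropy.

*a) Known bounds.* For every algorithm, distribution and loss,
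$$\big|\mathbb E[R(W)-r_S(W)]\big|\le\frac1n\sum_{i}\sqrt{I(W;Z_i)/2},\tag{1}$$
$$G^{(2)}\le\frac1n+\frac1{n^2}\sum_{i\ne k}\sqrt{2I(W;Z_i,Z_k)}.\tag{2}$$
These are [3, Prop. 1] and [1, Thm. V.1]. Neither requires $\ell$ to be the training objective. Improving (2) was left open in [1].

*b) Regular algorithms.* Let $A:(\mathbb R^q)^n\to\mathbb R^p$ be invariant under permutations of its $n$ arguments, and continuously differentiable near a point $(z_0,\dots,z_0)$. Its $n$ partial Jacobians at that point all equal one $p\times q$ matrix $\Gamma$. We call the algorithm $W=A(S)$ *regular* if $z_0$ can be chosen so that $\Gamma$ has rank $p$.

The sample mean is regular, with $\Gamma=I_p/n$. So is
$$A(S)=\arg\min_w\ \frac1n\sum_i\varphi(\langle w,Z_i\rangle)+\frac c2|w|^2$$
whenever $c>0$ and $\varphi$ is convex and $C^2$ with $\varphi'(0)\neq0$. Indeed, the implicit function theorem gives $\Gamma=-\varphi'(0)I_p/(cn)$ at $z_0=0$. When $Z_i$ is a feature vector multiplied by its $\pm1$ label, this family includes ridge regression and regularized logistic regression.

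### B. Our contributions

Sec. III gives a counterexample for every regular algorithm. For the sample mean, both its information and its gap are essentially extremal. Sec. IV draws consequences for PAC-Bayes, single-draw and conditional information bounds, and for noisy algorithms. Sec. V shows that the square root in (2) is necessary for every regular algorithm of fixed dimension. It also identifies what survives for the mean: sample-wise information at sample size $n-1$ does control the squared gap at sample size $n$.

## II. Two useful lemmas

Let $\mathbb T=\mathbb R/\mathbb Z$. For $x\in\mathbb T^d$, let $\|x\|$ be the largest distance of a coordinate $x^{(l)}$ from $0$. Densities on $\mathbb T^d$ are taken with respect to the uniform distribution.

The first lemma colors the circle so that multiplying by an integer rarely changes the color of a point. The existence of such colorings follows from the Rokhlin lemma of Avila and Candela [7], whose proof also uses a random choice of cells. We need a bound on the number of discontinuities as well, so we give a direct construction.

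**Lemma 1.** *Fix $\rho\in(0,1)$, and let $\theta$ be uniform on $\mathbb T$. As the integer $K\to\infty$, there are even functions $g:\mathbb T\to\{0,1\}$ and positive integers $Q=e^{o(K)}$ such that $g$ has at most $Q$ discontinuities, $\int g=\rho+o(1)$, and*
$$\frac1K\sum_{a=1}^K\Delta(a)=o(1),\qquad\text{where }\ \Delta(a)=\mathbb P\big(g(a\theta)\ne g(\theta)\big).$$

*Proof.* Put $K_0=K/\log^3K$ and $r=\lceil\log^2K\rceil$. Let $F$ be the set of positive integers whose prime factors are all at most $K_0$ and have exponents less than $r$. Let $N=|F|$, so that $N\to\infty$. The product of the primes up to $K_0$ is at most $4^{K_0}$. Hence
$$N\le\max F\le4^{rK_0}=e^{o(K)}.$$

Call $a\le K$ *good* if it has no prime factor above $K_0$. A good $a$ is a product of at most $\log_2K$ primes, so
$$|aF\,\triangle\,F|\le 2N\log_2K/r=o(N).\tag{3}$$
The fraction of $a\le K$ that are not good is at most the sum of the reciprocals of the primes in $(K_0,K]$. By Mertens' theorem, this sum is $\log(\log K/\log K_0)+o(1)=o(1)$.

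Cut $[0,1/2]$ into $N^3$ equal intervals, and call their preimages under $x\mapsto\|x\|$ *bins*. Each bin has measure $N^{-3}$ and at most four boundary points. For a union $B$ of bins, define
$$g_B(x)=\mathbf 1\{jx\in B\text{ for some }j\in F\}.$$
This function is even.

If $j\ne j'$ and the points $j\theta,j'\theta$ share a bin, then one of $\|(j\pm j')\theta\|$ is at most $1/(2N^3)$. This has probability at most $2/N^3$. So with probability at least $1-1/N$, the points $j\theta$, $j\in F$, occupy $N$ different bins.

Fix an integer $C$ with $1-e^{-C}>\rho$, and let $B$ be the union of $CN^2$ independent uniformly chosen bins. For large $K$,
$$\mathbb E\int g_B\ge(1-1/N)\Big(1-(1-N^{-2})^{CN^2}\Big)>\rho .$$
Fix an outcome with $\int g_B>\rho$. Deleting one bin lowers the integral by at most $N^{-2}$, so we can delete bins until $\rho\le\int g_B\le\rho+N^{-2}$. Set $g=g_B$.

The set $B$ has measure at most $C/N$. If $g(a\theta)\ne g(\theta)$, then $j\theta\in B$ for some $j\in aF\triangle F$. By (3), $\Delta(a)=o(1)$ uniformly over good $a$. Finally, $g$ has at most $4CN^2\sum_{j\in F}j$ discontinuities, so we may take $Q=4C(\max F)^4$. ∎

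The second lemma turns examples about sums on a torus into examples about regular algorithms.

A *torus model* consists of a continuous probability density $\psi$ on $\mathbb T^d$ and a Borel loss $\lambda:\mathbb T^d\times\mathbb T^d\to\{0,1\}$ that is continuous almost everywhere. Its examples $X_j$ are i.i.d. with density $\psi$, and its hypothesis is $Y=X_1+\dots+X_n$. Write
$$D_k=\int\psi^{*k}\log\psi^{*k}\ge0$$
for the divergence of a sum of $k$ examples from the uniform distribution.

The *loss vector* of a learning problem is $(\ell_j)_{j\le n+2}$, where $\ell_j=\ell(W,Z_j)$ and $Z_{n+1},Z_{n+2}$ are fresh examples. Its law determines the law of $r_S(W)$, as well as
$$\mathbb E(R(W)-\rho)^2=\mathbb E(\ell_{n+1}-\rho)(\ell_{n+2}-\rho),\qquad G^{(2)}=\mathbb E\big(\ell_{n+1}-r_S(W)\big)\big(\ell_{n+2}-r_S(W)\big).\tag{4}$$

**Lemma 2.** *Fix a torus model, a regular algorithm with values in $\mathbb R^p$, and $\epsilon>0$. There are a compactly supported $P_Z$ and a binary loss such that the law of the loss vector is within $\epsilon$ in total variation of its law in the torus model, and*
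$$I(W;Z_1,\dots,Z_m)\le\frac p2\log\frac n{n-m}+D_{n-m}+\epsilon\qquad\text{for }1\le m<n.\tag{5}$$

The dimension $d$ of the torus does not appear in (5). This is what allows us to work with scalar data.

*Proof.* **Step 1: winding a line around the torus.** Define the homomorphism $\Phi_L:\mathbb R^p\to\mathbb T^d$ by
$$\Phi_Lv=(Lv^{(1)},L^2v^{(1)},\dots,L^dv^{(1)})\bmod1 .$$
For every continuous, compactly supported function $f$ on $(\mathbb R^p)^k\times(\mathbb T^d)^k$,
$$\int f(v,\Phi_Lv_1,\dots,\Phi_Lv_k)\,dv\longrightarrow\iint f(v,x)\,dx\,dv\qquad\text{as }L\to\infty.\tag{6}$$
To verify this standard fact, first let $f$ be a function of $v$ times a nontrivial character of $x$. One of the resulting frequencies is a nonconstant polynomial in $L$, so the Riemann–Lebesgue lemma applies. The trivial character gives equality. The general case follows by approximating $f$ uniformly by its Fejér sums in $x$.

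**Step 2: the sum.** By smoothly truncating a Gaussian and rescaling, choose a continuous, compactly supported density $\gamma$ on $\mathbb R^p$ with identity covariance and
$$h(\gamma)\ge\frac p2\log(2\pi e)-\frac\epsilon4 .$$
Let $V_1,V_2,\dots$ be i.i.d. with density $\gamma(v)\psi(\Phi_Lv)/c_L$, where $c_L$ is the normalizing constant. Put
$$\Sigma_k=V_1+\dots+V_k,\qquad \ell_0(w,v)=\lambda(\Phi_Lw,\Phi_Lv).$$

By (6), $c_L\to1$ and $\Phi_LV_j$ converges in law to $X_j$. Each pair $(Y,X_j)$ has a density, so the loss vector of the torus model is an almost surely continuous function of $(X_j)_{j\le n+2}$. Since $\Phi_L\Sigma_n=\sum_{j\le n}\Phi_LV_j$, the vector $(\ell_0(\Sigma_n,V_j))_{j\le n+2}$ converges to it in law. These vectors take finitely many values, so the convergence holds in total variation.

Next we compute the entropies. For $1\le k\le n$, let
$$U_L(s,u)=\int\gamma\Big(s-\sum_{j<k}v_j\Big)\,\psi\Big(u-\sum_{j<k}\Phi_Lv_j\Big)\prod_{j<k}\gamma(v_j)\psi(\Phi_Lv_j)\,dv_j .$$
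The density of $\Sigma_k$ is $c_L^{-k}U_L(s,\Phi_Ls)$. By (6), $U_L(s,u)\to\gamma^{*k}(s)\psi^{*k}(u)$ pointwise. The functions $U_L$ are equicontinuous and vanish outside a common compact set, so the convergence is uniform.

The function $t\log t$ is uniformly continuous on bounded intervals. Another application of (6) therefore gives
$$h(\Sigma_k)\to-\iint\gamma^{*k}(s)\psi^{*k}(u)\log\big(\gamma^{*k}(s)\psi^{*k}(u)\big)\,du\,ds=h(\gamma^{*k})-D_k .$$
The Gaussian maximum entropy bound and the entropy power inequality give
$$h(\gamma^{*n})\le\frac p2\log(2\pi en),\qquad h(\gamma^{*(n-m)})\ge h(\gamma)+\frac p2\log(n-m).$$
Thus, for large $L$ and all $1\le m<n$,
$$I(\Sigma_n;V_1,\dots,V_m)=h(\Sigma_n)-h(\Sigma_{n-m})\le\frac p2\log\frac n{n-m}+D_{n-m}+\frac\epsilon2 .\tag{7}$$

Fix $L$ so that (7) holds and the laws of the loss vectors are within $\epsilon/4$. Then replace $\ell_0$ by the indicator of a finite union of boxes, chosen so that the loss vector changes with probability at most $\epsilon/4$. Each pair $(\Sigma_n,V_j)$ has a density, so the new $\ell_0$ is almost surely continuous at each of these pairs.

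**Step 3: linearization.** Choose a matrix $B$ with $\Gamma B=I_p$, and put $w_0=A(z_0,\dots,z_0)$. For small $\sigma>0$, set
$$Z_j=z_0+\sigma BV_j,\qquad\ell(w,z)=\ell_0\Big(\frac{w-w_0}\sigma,\ \frac{\Gamma(z-z_0)}\sigma\Big).$$
With $V=(V_1,\dots,V_n)$, we have
$$W_\sigma:=\frac{W-w_0}{\sigma}=\Sigma_n+e_\sigma(V).$$
As $\sigma\to0$, the function $e_\sigma$ and its derivative tend to zero uniformly on a ball containing the support of $V$. Hence the loss vector converges almost surely to that of Step 2.

For the information, consider the map
$$\Psi_\sigma(v)=\Big(v_1,\dots,v_{n-1},\ \sum_jv_j+e_\sigma(v)\Big).$$
On the ball, it converges in $C^1$ to a linear map $\Psi_0$ of determinant one. For small $\sigma$ it is therefore injective there, and its Jacobian determinant tends uniformly to one.

The density of $V$ is uniformly continuous. By the change of variables formula, the densities $f_\sigma$ of $\Psi_\sigma(V)$ satisfy $f_\sigma\le f_0+o(1)$ uniformly. They vanish outside a common bounded set, so
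$$\|f_\sigma-f_0\|_1=2\int(f_\sigma-f_0)_+\to0 .$$
All their marginals are uniformly bounded, vanish outside a common bounded set, and converge in $L^1$. The entropies of these marginals therefore converge. For $m<n$, it follows that
$$I(W;Z_1,\dots,Z_m)=I(W_\sigma;V_1,\dots,V_m)\to I(\Sigma_n;V_1,\dots,V_m).$$
Together with (7), this proves the lemma. ∎

## III. A counterexample for every regular algorithm

**Theorem III.1.** *Let $n\ge2$, and let $W=A(S)$ be any regular algorithm with values in $\mathbb R^p$. For every $\rho\in(0,1)$ and $\epsilon>0$, there are a compactly supported distribution $P_Z$ and a loss with values in $\{0,1\}$ such that*

- *(a) $I(W;Z_i)\le\frac p2\log\frac n{n-1}+\epsilon$ for every $i$;*
- *(b) $\mathbb E(R(W)-\rho)^2\le\epsilon$;*
- *(c) $\mathbb P(r_S(W)=0)\ge1-\rho-\epsilon$ and $\mathbb P(r_S(W)=1)\ge\rho-\epsilon$.*

*For the sample mean, $P_Z$ has a continuous density.*

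Take $\rho=1/2$ and $\epsilon=1/n$. Then $I(W;Z_i)=O(p/n)$, while $G^{(2)}\to1/4$. So no sequence of regular algorithms with $p=o(n)$ has a bound on $G^{(2)}$ that vanishes together with $1/n$ and the sample-wise information.

For the scalar mean, neither quantity can be substantially improved. Artstein et al. [8] proved that $h((Z_1+\dots+Z_k)/\sqrt k)$ is nondecreasing in $k$ for i.i.d. real variables of finite variance. Hence every bounded density of finite variance has $I(W;Z_i)\ge\frac12\log\frac n{n-1}$. As for the gap, Jensen's and Pinsker's inequalities give
$$G^{(2)}\le\mathbb E\big(\ell(W,Z_1)-R(W)\big)^2\le\tfrac14+\sqrt{I(W;Z_1)/2}.$$

As in [1], we aim to make all training losses equal while keeping the population risk fixed. Here, however, we cannot design the algorithm, and the examples are simply added together.

Each example will be a point near a random circle in $\mathbb T^{n-1}$. The circles have Vandermonde directions, as in Shamir's secret sharing [9]. Any $n-1$ different circles span the torus, so the other examples mask any single one. Given the sum, however, any two examples satisfy an approximate affine relation with integer coefficients.

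The difficulty is that these coefficients depend on the whole training set, which the loss cannot see. We therefore use a loss that respects most of the possible relations at once. Dirichlet's approximation theorem removes their constant terms, and Lemma 1 removes their coefficients. The underlying principle, that one-dimensional affine maps do not expand, is familiar from Klawe's work on expanders [10].

*Proof of Theorem III.1.* Fix $n$ and $\rho$. All limits below are as $K\to\infty$. Take $g$ and $Q$ from Lemma 1, and set
$$d=n-1,\qquad H=(K+1)^n,\qquad M=KHQ,\qquad\tau=M^{-n}.$$
Note that $\log M=o(K)$.

Let $\omega(t)=(1,t,\dots,t^{d-1})\in\mathbb Z^d$. An example is
$$X=\theta\,\omega(T)+\eta\in\mathbb T^d,$$
where $T,\theta,\eta$ are independent. The tag $T$ is uniform on $\{1,\dots,K\}$, and $\theta$ is uniform on $\mathbb T$. The coordinates of $\eta$ are independent, with the triangular density on $[-\tau,\tau]$. The density of $\eta$ is continuous and at most $\tau^{-d}$, so the same holds for the density $\psi$ of $X$. The first coordinate $X^{(1)}=\theta+\eta^{(1)}$ is uniform, even given $T$.

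For $y\in\mathbb T^d$, let $\mu(y)$ be the least positive integer with $\|\mu(y)y\|\le1/M$. Dirichlet's simultaneous approximation theorem gives $\mu(y)\le M^d$. Define
$$\lambda(y,x)=g\big(\mu(y)\,x^{(1)}\big).$$
This loss is continuous almost everywhere, so $(\psi,\lambda)$ is a torus model. We prove the analogues of (a)–(c) for it.

**(a).** If $T_1,\dots,T_{n-1}$ are distinct, the vectors $\omega(T_j)$ form a nonsingular integer matrix. Such a matrix maps the uniform distribution on $\mathbb T^d$ to itself. Given distinct tags, $X_1+\dots+X_{n-1}$ is therefore exactly uniform.

The tags collide with probability at most $n^2/K$, and in that case the sum still has density at most $\tau^{-d}$. By convexity of the divergence,
$$D_{n-1}\le\frac{n^2}K\,d\log\frac1\tau\le\frac{n^4\log M}K=o(1).$$

**(b).** For every $y$, the point $\mu(y)X^{(1)}$ is uniform. Thus every hypothesis has population risk $\int g=\rho+o(1)$.

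**(c).** Condition on $T_1,\dots,T_n$, and suppose they are distinct. As in (a), $\sum_{j\ne i}X_j$ is uniform, so $Y$ is independent of $X_i$. Hence
$$\xi_i=\mu(Y)X_i^{(1)}$$
is uniform, and the $i$-th training loss $g(\xi_i)$ has mean $\int g$.

Fix $i\ne k$, and consider the polynomial
$$f(t)=\prod_{j\ne i,k}(t-T_j).$$
It has degree $d-1$, so $f(t)=\langle c,\omega(t)\rangle$ for some $c\in\mathbb Z^d$ with $\sum_l|c^{(l)}|\le H$. The integers $a=f(T_i)$ and $b=f(T_k)$ are nonzero and at most $H$ in absolute value. Since $f$ vanishes at the other tags,
$$aX_i^{(1)}+bX_k^{(1)}=\langle c,Y\rangle+a\eta_i^{(1)}+b\eta_k^{(1)}-\sum_{j=1}^n\langle c,\eta_j\rangle .$$
Multiplying by $\mu(Y)$ gives
$$\|a\xi_i+b\xi_k\|\le\frac HM+(n+2)HM^d\tau=\frac{n+3}{KQ}.$$

The function $g$ is even. So $g(a\xi_i)\ne g(b\xi_k)$ forces the uniform point $a\xi_i$ to lie within $(n+3)/(KQ)$ of a discontinuity of $g$. This has probability at most $2(n+3)/K$. Since $\xi_i$ and $\xi_k$ are each uniform,
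$$\mathbb P\big(g(\xi_i)\ne g(\xi_k)\mid T_1,\dots,T_n\big)\le\Delta(a)+\Delta(b)+\frac{2(n+3)}K .\tag{8}$$

Multiplication by a nonzero integer preserves the uniform distribution, so $\Delta(uu')\le\Delta(u)+\Delta(u')$ for nonzero integers $u,u'$. Also $\Delta(-u)=\Delta(u)$. It follows that
$$\Delta(a)\le\sum_{j\ne i,k}\Delta(|T_i-T_j|),$$
and similarly for $b$. Before conditioning, $|T_i-T_j|$ takes each positive value with probability at most $2/K$. Averaging (8), and allowing for collisions, we obtain
$$\mathbb P\big(g(\xi_i)\ne g(\xi_k)\big)\le\frac{n^2+2(n+3)}K+\frac{4n}K\sum_{u=1}^K\Delta(u)=o(1).$$
By a union bound, all $n$ training losses agree with probability $1-o(1)$. Each has mean $\rho+o(1)$. Thus the empirical risk is $1$ with probability $\rho+o(1)$, and $0$ with probability $1-\rho+o(1)$.

Finally, fix a large $K$ and apply Lemma 2 with a sufficiently small error. Property (a) follows from (5) with $m=1$ and symmetry. Properties (b) and (c) follow from (4) and the closeness of the loss vectors. For the mean, the examples in Lemma 2 are invertible affine images of the $V_j$, so they have a continuous density. ∎

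## IV. Implications for other bounds and algorithms

Consider the scalar mean with $\rho=1/2$ and $\epsilon=1/n$, and write $I=I(W;Z_i)=O(1/n)$.

*a) PAC-Bayes and single-draw bounds.* The algorithm is deterministic, so both kinds of bound concern the same gap. That gap exceeds $1/4$ with probability tending to $1/2$. The divergence $\mathrm{KL}(P_{W|Z_i}\|P_W)$ has mean $I$. The information density $\iota_i=\log\frac{dP_{W,Z_i}}{d(P_WP_{Z_i})}$ satisfies the standard estimate $\mathbb E|\iota_i|\le I+\sqrt{2I}$. The averages of these quantities over $i$ thus tend to zero in probability. No tail bound that vanishes with those averages and $1/n$ can hold for the mean.

*b) Conditional information.* In the supersample setting of [11], a fair bit $J_i$ selects $Z_i$ from a pair $\tilde Z_i$. The individually conditioned information of [12] satisfies
$$I(W;J_i\mid\tilde Z_i)\le I(W;J_i,\tilde Z_i)=I .$$
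So it also fails to control the squared gap of the mean. By data processing, the same holds when $W$ is replaced by its two losses on $\tilde Z_i$.

*c) Fixing the loss as well.* The counterexample for the mean is unaffected by an affine change of the data. Move the examples for $n=2,3,\dots$ into disjoint subintervals of $[0,1]$, and define $\ell(w,z)$ according to the interval containing $z$. This gives one algorithm and one binary loss for which no sample-wise bound on $G^{(2)}$ holds.

*d) Noisy algorithms.* The Appendix extends Theorem III.1 in two directions. First, it holds for the mean plus any fixed independent noise. This includes the Gibbs algorithm with squared training loss and a Gaussian prior, at every temperature.

Second, a small Gaussian perturbation of the output reduces the rank condition to $\Gamma\ne0$ and removes the factor $p$ from (a). This covers the perturbed final iterate of full-batch gradient descent, from a fixed initialization, on any smooth model. The only requirement is that its output on $(z,\dots,z)$ is not the same for all $z$.

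*e) The training loss itself.* The loss in Theorem III.1 is not the objective that the algorithm minimizes, and this is unavoidable. The argument is a variant of a closing remark in [1]. If $W$ minimizes $r_S$ and $w^*$ minimizes $R$, then
$$R(W)-r_S(W)\ge R(w^*)-r_S(w^*).$$
The right side has mean zero and variance at most $1/(4n)$, so its negative part has mean at most $1/(4\sqrt n)$. Together with (1), this gives
$$G^{(2)}\le\mathbb E|R(W)-r_S(W)|\le\frac1n\sum_i\sqrt{I(W;Z_i)/2}+\frac1{2\sqrt n}.$$

## V. The case of pairs

Let $W_k$ be the mean of $k$ examples, and put $I_k=I(W_k;Z_1)$. Data processing and the chain rule give
$$I_n\le I_{n-1},\qquad I(W_n;Z_1,Z_2)=I_n+I(W_n;Z_2\mid Z_1)=I_n+I_{n-1}.$$
Such relations are classical for random walks [13]. Substituting them in (2) shows that, for the mean and every loss in $[0,1]$,
$$G^{(2)}\le\frac1n+2\sqrt{I_{n-1}}.\tag{9}$$
Theorem III.1 says that no vanishing bound remains when $I_{n-1}$ is replaced by $I_n$.

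Inequality (9) also shows that the distribution in the theorem must depend on $n$. If $I_n=O(1/n)$, then at every larger sample size the mean has $G^{(2)}=O(n^{-1/2})$, for every loss. A single additional example destroys the counterexample.

We now show that the square roots in (2) and (9) are necessary.

**Theorem V.1.** *Let $n\ge3$, and let $W=A(S)$ be any regular algorithm with values in $\mathbb R^p$. For every $\delta\in(0,1]$, there are a distribution and a binary loss such that*
$$I(W;Z_i,Z_k)\le\frac p2\log\frac n{n-2}+\delta\quad\text{for all }i\ne k,\qquad\text{and}\qquad G^{(2)}\ge\frac{\sqrt\delta}{6000}.$$

For fixed $p$, (2) is therefore tight up to a constant at every information level between order $1/n$ and order $1$. So is (9), because $I_{n-1}\le I(W_n;Z_1,Z_2)$. In particular, the mean can have pairwise information $O(1/n)$, as it does for Gaussian data, and a squared gap of order $n^{-1/2}$.

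*Proof.* By Lemma 2 and (4), it suffices to find a torus model with $D_{n-2}\le\delta/32$ and $G^{(2)}\ge\sqrt\delta/18^3$. Put
$$a_k=2^{1-k},\qquad u_k=\frac{a_k^2}2,\qquad d=\Big\lfloor\frac{\sqrt\delta}{16u_{n-1}}\Big\rfloor .$$

If $d<8$, then $\sqrt\delta<1024\cdot4^{-n}\le1024/(4n)$. In this case, take the uniform density on $\mathbb T$ and $\lambda(y,x)=\mathbf 1\{\|x\|<1/4\}$. Then $D_{n-2}=0$ and $G^{(2)}=1/(4n)$, which is enough.

Now let $d\ge8$ and $t=\sqrt{du_{n-1}}$. Then $\sqrt\delta/18\le t^2\le\sqrt\delta/16$, and in particular $t\le1/4$. For $s\in[-1,1]$, define the density
$$\psi_s(x)=\prod_{l=1}^d\big(1+s\cos2\pi x^{(l)}\big).$$
Each example $X_j$ is drawn from $\psi_{s_j}$, where the $s_j$ are independent fair signs. Its density is $\psi=(\psi_1+\psi_{-1})/2$. Put also $\phi=(\psi_1-\psi_{-1})/2$. Since $\psi_s*\psi_{s'}=\psi_{ss'/2}$,
$$\psi^{*k}=\frac{\psi_{a_k}+\psi_{-a_k}}2,\qquad\phi^{*k}=\frac{\psi_{a_k}-\psi_{-a_k}}2 .$$

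**Information.** By orthogonality,
$$\|\psi^{*k}\|_2^2=\sum_{j\text{ even}}\binom dju_k^j\le\cosh(du_k).$$
Jensen's inequality now gives $D_{n-2}\le\log\cosh(4t^2)\le8t^4\le\delta/32$.

**Gap.** Let $C(x)=\sum_l\cos2\pi x^{(l)}$. Whenever $du_k\le1$, orthogonality gives
$$\|\phi^{*k}-a_kC\|_2^2\le\sinh(du_k)-du_k\le(du_k)^3/4 .$$
Since $\|C\|_4^4\le3\|C\|_2^4$, Hölder's inequality gives $\|C\|_1\ge\|C\|_2/\sqrt3$. Thus $\kappa:=\|a_{n-1}C\|_1\ge t/\sqrt3$, and
$$\|\phi^{*(n-1)}\|_1\ge\kappa-\frac{t^3}2,\qquad\|\phi^{*n}\|_1\le\frac\kappa2+\frac{t^3}{16}.\tag{10}$$
Under $\psi_{\pm1}$, the function $C$ has mean $\pm d/2$ and variance $d/4$. By Chebyshev's inequality,
$$\|\phi\|_1\ge\int\phi\operatorname{sign}C\ge1-\frac2d\ge\frac34 .\tag{11}$$

Define the loss
$$\lambda(y,x)=\mathbf 1\{\phi(x)\,\phi^{*(n-1)}(y-x)>0\}.$$
It is continuous almost everywhere, because a nonzero trigonometric polynomial vanishes only on a null set. Let $\beta=s_1\cdots s_n$. Using $\int\phi=0$ and $0\le R\le1$, we get
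$$\mathbb E[\beta\lambda(Y,X_i)]=\iint\lambda(y,x)\phi(x)\phi^{*(n-1)}(y-x)\,dx\,dy=\tfrac12\|\phi\|_1\|\phi^{*(n-1)}\|_1,$$
$$\mathbb E[\beta R(Y)]=\int R\,\phi^{*n}\le\tfrac12\|\phi^{*n}\|_1 .$$
By (10), (11) and $t\le1/4$,
$$\sqrt{G^{(2)}}\ge\mathbb E\big[\beta\,(r_S(Y)-R(Y))\big]\ge\frac12\Big(\frac\kappa4-\frac{7t^3}{16}\Big)\ge\frac t{18}.$$
Hence $G^{(2)}\ge\sqrt\delta/18^3$. ∎

## VI. Conclusion

Restricting attention to a standard algorithm does not, by itself, improve either main result of [1]. The sample mean already rules out sample-wise bounds on the squared gap, and it already attains the pairwise bound up to a constant. Every regular algorithm inherits these examples, because it behaves like the mean on concentrated data.

The examples use rapidly oscillating densities, and losses unrelated to the training objective. A sample-wise bound for these algorithms must therefore assume something about the distribution or the loss, or use information at another sample size as in (9). Our proof does not cover algorithms that depend on the order of the examples, such as one-pass stochastic gradient descent.

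## Appendix

**Theorem A.1.** *Properties (a)–(c) of Theorem III.1 can be achieved, with $p$ replaced by $1$ in (a), for each of the following algorithms. In both, $\zeta$ is independent of $S$.*

- *(i) $W=c\sum_iZ_i+\zeta$, where the data are real, $c\ne0$, and $\zeta$ has any fixed law on $\mathbb R$.*
- *(ii) $W=A(S)+\nu\zeta$, where $\zeta$ is standard Gaussian in $\mathbb R^p$ and $0<\nu<\nu_0(A,\rho,\epsilon)$. Here $A$ is permutation invariant and continuously differentiable near some $(z_0,\dots,z_0)$ at which $\Gamma\ne0$.*

*Proof.* It suffices to prove Lemma 2 for these algorithms, with $p=1$ in (5). Carry out Steps 1 and 2 with scalar $V_j$, and replace Step 3 as follows.

**(i).** Set $Z_j=\sigma V_j$ and $\ell(w,z)=\ell_0(w/(c\sigma),z/\sigma)$. As $\sigma\to\infty$,
$$\frac W{c\sigma}=\Sigma_n+\frac\zeta{c\sigma}\to\Sigma_n,$$
so the loss vector converges almost surely to that of Step 2. The information bound follows from (7) by data processing.

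**(ii).** Choose $b\in\mathbb R^q$ so that $u=\Gamma b$ is a unit vector. For $\kappa>0$, set $\sigma=\nu/\kappa$ and
$$Z_j=z_0+\sigma bV_j,\qquad\ell(w,z)=\ell_0\Big(\frac{\langle u,w-w_0\rangle}\sigma,\ \frac{\langle u,\Gamma(z-z_0)\rangle}\sigma\Big).$$
Then
$$\frac{W-w_0}\sigma=u\Sigma_n+e_\sigma(V)+\kappa\zeta,$$
where $e_\sigma\to0$ uniformly on the support of $V$ as $\sigma\to0$. The loss vector converges almost surely to that of Step 2 as $(\kappa,\sigma)\to0$. Fix $\kappa$ so that the two differ with probability at most $\epsilon/2$ for all small $\sigma$.

The output $W$ is a function of $\Sigma_n$ and $e_\sigma(V)+\kappa\zeta$. The chain rule gives
$$I(W;Z_1,\dots,Z_m)\le I(\Sigma_n;V_1,\dots,V_m)+I\big(e_\sigma(V)+\kappa\zeta;\,V\mid\Sigma_n\big).$$
Comparing the law of $e_\sigma(V)+\kappa\zeta$ given $V$ with that of $\kappa\zeta$ bounds the last term by $\mathbb E|e_\sigma(V)|^2/(2\kappa^2)$. This tends to zero as $\nu\to0$, and (7) completes the proof. ∎
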